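\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Tight Bounds on Training Data Reconstruction in Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'enyi differential privacy (RDP) limits how accurately a training sample can be reconstructed. Guo et al.\ (2022) showed that an unbiased attack on a $(2,\epsilon)$-RDP learner has mean squared error $\Omega(1/(e^\epsilon-1))$ on $[0,1]^d$. In this paper, we show that the optimal guarantee for a typical target is $\Theta(1/(e^{2\epsilon/(d+2)}-1))$, for every $d$ and every $\epsilon$. For arbitrary attacks, we determine the optimal guarantee up to a factor of $50$ for every prior on every separable metric space, and up to a factor of $1+O(\log d/d)$ for isotropic Gaussian priors.
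\end{abstract}

\section{Introduction}
\label{sec:intro}

A trained model can reveal the samples it was trained on. Differential privacy (DP) limits this leakage, but the privacy parameter $\epsilon$ does not say directly how well a sample can be recovered. \citet{guo2022} gave such a translation for \emph{data reconstruction attacks} (DRAs). If the learner is $(2,\epsilon)$-RDP and the data space is $[0,1]^d$, then every unbiased attack has per-coordinate mean squared error (MSE) at least $1/(4(e^\epsilon-1))$.

This bound does not grow with the dimension, and it is about $10^{-5}$ at $\epsilon=10$. Later work gained a factor of $d$ for unbiased estimators \citep{nikolov2023}, and obtained bounds of order $e^{-2\epsilon/d}$ for arbitrary attacks from the entropy of the target \citep{cairney2026,bourne2026}. This leaves a basic question: \emph{what is the largest reconstruction error that an RDP guarantee implies?}

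In this work, we answer the question up to constant factors. On $[0,1]^d$, the optimal guarantee against unbiased attacks is
\[
\Theta\!\left(\frac{1}{e^{2\epsilon/(d+2)}-1}\right),
\]
with constants independent of $d$ and $\epsilon$ (Theorems~\ref{thm:main} and~\ref{thm:tight}). The lower bound holds for RDP of any order $\alpha\ge1$, and it extends to biased attacks and to boxes with unequal sides. It rests on a strengthening of the standard fact that a private model carries at most $\epsilon$ nats of information about a sample. The bound concerns an average target, and a version of it holds for all but a small fraction of targets. Some exceptions are unavoidable, and we also find the optimal order of the guarantee that allows none (Theorem~\ref{thm:individual}).

Furthermore, for arbitrary attacks we remove the assumptions on the data space. Randomized response over a finite codebook matches any $(2,\epsilon)$-RDP learner and attack within a factor of $50$, \emph{at every target simultaneously} (Theorem~\ref{thm:codebook}). This determines the optimal guarantee for every prior. Finally, we strictly improve the entropy bound of \citet{cairney2026}, and show that for isotropic Gaussian targets the new bound is within $1+O(\log d/d)$ of optimal, uniformly in $\epsilon$ (Theorem~\ref{thm:entropy}).

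\section{Background}
\label{sec:background}

\paragraph{Differential privacy.} The R\'enyi divergence of order $\alpha\in(1,\infty)$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q[(dP/dQ)^\alpha]$. We write $D_1$ for the Kullback--Leibler divergence and $D_\infty$ for the max divergence. A learner $\calA$ is $(\alpha,\epsilon)$-RDP if $D_\alpha(\calA(\calD)\|\calA(\calD'))\le\epsilon$ whenever $\calD'$ is obtained from $\calD$ by replacing one sample \citep{mironov2017}. The case $\alpha=\infty$ is $\epsilon$-DP. The case $\alpha=1$ is the weakest, and it is also implied by zero-concentrated DP with parameter $\epsilon$ \citep{bun2016}.

\paragraph{Guarantees from estimation theory.} Let $\Delta_i$ be the diameter of the data space in coordinate $i$, let $\mu(z)$ be the mean of the attack when the target is $z$, and let $\gamma_i=\inf_z|\partial\mu(z)_i/\partial z_i|$. Theorem 1 of \citet{guo2022} states that under $(2,\epsilon)$-RDP,
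\begin{equation}
\label{eq:guo}
\MSE(z)\ge\frac{\sum_i\gamma_i^2\Delta_i^2}{4d(e^\epsilon-1)}+\frac{\|\mu(z)-z\|^2}{d}.
\end{equation}
The proof applies the Hammersley--Chapman--Robbins bound (HCRB) to each coordinate, and general orders $\alpha$ are left open. \citet{nikolov2023} apply the HCRB in all directions, which for unbiased estimators on a cube gains a factor of $d$. \citet{mukherjee2023} treat arbitrary attacks on compact metric spaces. For one $\epsilon$-DP release they bound the worst-case squared error by $\Omega(\mathrm{diam}^2e^{-\epsilon})$, and match this on two-point spaces.

\paragraph{Guarantees from a prior.} \citet{balle2022} bound the probability of an accurate reconstruction using the prior mass of small balls; see \citet{hayes2023} and \citet{kulynych2025} for refinements. The MSE bounds closest to ours use Shannon's lower bound on distortion. If the prior has differential entropy $H$ and entropy power $N=e^{2H/d}/(2\pi e)$, then \citet{cairney2026} show, under zero-concentrated DP with parameter $\epsilon$, that
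\begin{equation}
\label{eq:cbm}
\MSE\ge Ne^{-2\epsilon/d}.
\end{equation}
They also give an attack on private linear regression with relative error $O(d/\epsilon)$, which places the onset of reconstruction at $\epsilon\asymp d$. \citet{bourne2026} develop bounds of the same form for private SGD, with a dedicated accountant and entropy estimated from data.

\paragraph{Optimal mechanisms.} Once the other samples are fixed, a learner is a locally private mechanism for the target. For $1\le\epsilon\le d$, a per-coordinate variance of order $d/\epsilon$ is known from locally private mean estimation \citep{duchi2019,asi2022}, and we do not claim that order as new. For large $\epsilon$, optimal \emph{additive} $\epsilon$-DP noise on the line has variance $\Theta(e^{-2\epsilon/3})$ \citep{geng2016}, and similar staircase noise has been studied in higher dimension \citep{geng2015}. For a scalar with a known prior, \citet{ghazi2023} show that randomized response over bins is exactly optimal under $\epsilon$-DP. Theorem~\ref{thm:codebook} is an approximate counterpart of their result for RDP and general metric spaces.

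\section{Formalizing Optimal Reconstruction Guarantees}
\label{sec:setup}

\paragraph{Motivation.} The existing bounds leave three gaps.

1. Bounds from the HCRB decay like $e^{-\epsilon}$, although in high dimension reconstruction stays hard for much larger $\epsilon$.

2. Bound \eqref{eq:cbm} uses only the amount of information released. Privacy also forces the learner to produce, now and then, an output typical of a distant target. This source of error is not counted.

3. Without a matching construction, one cannot tell whether a weak guarantee is due to RDP or to its analysis.

\paragraph{Threat model.} We use the game of \citet{guo2022}. The learner trains on $\calD\cup\{z\}$ with $z\in\calZ$ and releases a model $h$. The adversary knows $\calD$ and outputs $\hat z(h)$. Any randomness of the attack is included in $h$. Let $P_z$ be the law of $h$, which we assume is a Markov kernel into a standard Borel space. Throughout, $0<\epsilon<\infty$, and we use privacy only through
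\begin{equation}
\label{eq:rdp}
D_\alpha(P_z\|P_{z'})\le\epsilon\qquad\text{for all }z,z'\in\calZ.
\end{equation}
For $\calZ\subseteq\R^d$, let $\MSE_i(z)=\E_{P_z}(\hat z_i-z_i)^2$ and $\MSE(z)=\frac1d\sum_i\MSE_i(z)$. Averages over a prior $\pi$ are written $\MSE_i(\pi)$ and $\MSE(\pi)$. An attack is \emph{unbiased} if $\E_{P_z}\hat z=z$ for all $z\in\calZ$.

Conversely, every family satisfying \eqref{eq:rdp} comes from an $(\alpha,\epsilon)$-RDP learner: sample from $P_z$ on the dataset $\calD\cup\{z\}$, and from one fixed $P_{z_0}$ on all other datasets. To show that a guarantee is tight, it therefore suffices to exhibit such a family together with an attack.

\section{Error Bound From RDP of Any Order}
\label{sec:rdp}

In this section, we derive the optimal bound on boxes. For a random target, \eqref{eq:rdp} implies that the mutual information satisfies $I(z;h)\le\epsilon$ \citep{bun2016}. Our main tool shows that the same budget must also pay for the logarithm of the factor by which the model reduces the variance of the target. It is proved in Appendix~\ref{sec:tools}.

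\begin{lemma}
\label{lem:info}
Let $\calA$ be $(\alpha,\epsilon)$-RDP for some $\alpha\in[1,\infty]$, let $z\sim\pi$, and let $f:\calZ\to\R^k$ be square integrable. Then
\[
\E\big\|f(z)-\E[f(z)\mid h]\big\|^2\;\ge\;e^{I(z;h)-\epsilon}\;\E\big\|f(z)-\E f(z)\big\|^2 .
\]
\end{lemma}

The information term is shared among the coordinates, while the variance term is paid only once. This leads to our main theorem. All remaining proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}
\label{thm:main}
Let $\calZ\subset\R^d$ be a box with side lengths $\Delta_1,\dots,\Delta_d>0$ and let $\pi$ be uniform on $\calZ$. If $\calA$ is $(\alpha,\epsilon)$-RDP for some $\alpha\in[1,\infty]$, then there are $t_1,\dots,t_d\ge0$ with
\begin{equation}
\label{eq:budget}
\max_it_i+\frac12\sum_{i=1}^dt_i\le\epsilon
\end{equation}
such that every attack with $\MSE(\pi)<\infty$ satisfies, for all $i$,
\[
\MSE_i(\pi)\ge\underbrace{\frac{g_i^2\Delta_i^2}{24(e^{t_i}-1)}}_{\text{noise}}+\underbrace{\frac{(1-g_i)^2\Delta_i^2}{12}}_{\text{shrinkage}},
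\qquad g_i=\frac{\cov(\hat z_i,z_i)}{\var(z_i)}.
\]
(If $t_i=0$, then $g_i=0$ and the first term is read as $0$.) In particular, if $\calZ=[0,1]^d$ and $\tau=2\epsilon/(d+2)$, then
\[
\MSE(\pi)\ge\frac1{24(e^\tau-1)}\ \text{ for unbiased attacks},\qquad
\MSE(\pi)\ge\frac1{12(2e^\tau-1)}\ \text{ for all attacks}.
\]
\end{theorem}

\paragraph{Observations.} We compare Theorem~\ref{thm:main} with \eqref{eq:guo}.

1. \emph{The dimension enters the exponent.} The parameter $\epsilon$ is replaced by $2\epsilon/(d+2)$. Up to constants, \eqref{eq:guo} corresponds to keeping only the term $\max_it_i$ in \eqref{eq:budget}.

2. \emph{The attack need not be smooth.} When $\mu$ is continuously differentiable, integration by parts shows that $g_i$ is a weighted average of $\partial\mu_i/\partial z_i$, so $|g_i|\ge\gamma_i$. Unlike $\gamma_i$, it does not vanish just because $\mu$ is flat somewhere.

3. \emph{Bias does not remove the guarantee.} The last bound holds for every attack. As $\epsilon\to0$ it tends to $1/12$, the error of the best guess made without the model.

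4. \emph{All orders $\alpha\ge1$ are covered.} This includes $\alpha<2$, where the chi-squared divergence in the HCRB may be infinite.

\paragraph{Tightness.} Every positive allocation that obeys \eqref{eq:budget} can be realized.

\begin{theorem}
\label{thm:tight}
Let $\calZ$ be as in Theorem~\ref{thm:main}, let $\alpha\in[1,\infty)$, and let $t_1,\dots,t_d>0$ satisfy \eqref{eq:budget}. There are an $(\alpha,\epsilon)$-RDP learner and an unbiased attack with
\[
\MSE_i(z)\le\frac{3\alpha\Delta_i^2}{e^{t_i}-1}\qquad\text{for all $i$ and all $z\in\calZ$}.
\]
\end{theorem}

For $\alpha=2$, the two theorems describe all achievable vectors of coordinate errors of unbiased attacks, up to a universal factor. On $[0,1]^d$, take $t_i=\tau$. The optimal average-case and worst-case guarantees are then both $\Theta(1/(e^\tau-1))$ for unbiased attacks. They are $\Theta(e^{-\tau})$ for arbitrary attacks, since guessing the center has error at most $1/4$.

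\section{Error Bound From Quantization}
\label{sec:codebook}

Real data are not uniform on a box, and the relevant distance need not be Euclidean. In this section, $\calZ$ is a nonempty closed subset of a separable metric space, the attack takes values in that space, and its error is $R(z)=\E_{P_z}\dist(\hat z,z)^2$. For a finite nonempty \emph{codebook} $C\subseteq\calZ$, let $c(z)$ be a codeword nearest to $z$, and define
\[
\Phi_C(z)=\underbrace{\dist(z,c(z))^2}_{\text{quantization}}+\underbrace{e^{-\epsilon}\sum_{x\in C\setminus\{c(z)\}}\dist(z,x)^2}_{\text{confusion with other codewords}}.
\]

\begin{theorem}
\label{thm:codebook}
Let $\alpha\in(1,\infty]$ and $\beta=\max\{2,\alpha/(\alpha-1)\}$, so that $\beta=2$ for $2\le\alpha\le\infty$.
\begin{enumerate}
\item[(a)] For every $(\alpha,\epsilon)$-RDP learner and every attack, there is a codebook $C$ with $R(z)\ge\Phi_C(z)/(25\beta)$ for all $z\in\calZ$.
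\item[(b)] For every codebook $C$, there are an $\epsilon$-DP learner and an attack with $R(z)\le\Phi_C(z)$ for all $z\in\calZ$.
\end{enumerate}
\end{theorem}

Part (b) is randomized response \citep{warner1965}. The proof of (a) combines a packing argument \citep{hardt2010} with the greedy selection of balls used to round facility location programs \citep{lin1992,shmoys1997}.

\begin{corollary}
\label{cor:codebook}
Let $\alpha\in[2,\infty]$, and let $\inf_{\calA,\hat z}$ range over $(\alpha,\epsilon)$-RDP learners and all attacks. For every prior $\pi$,
\[
\frac1{50}\inf_C\E_\pi\Phi_C\;\le\;\inf_{\calA,\hat z}\E_\pi R\;\le\;\inf_C\E_\pi\Phi_C .
\]
Suppose that $\calZ$ has finite diameter $\Delta$, and let $n(r)$ be the least number of closed balls of radius $r$, centered in $\calZ$, that cover $\calZ$. Then
\[
\frac{\Psi}{250}\;\le\;\inf_{\calA,\hat z}\sup_{z}R(z)\;\le\;\Psi,\qquad\text{where }\ \Psi=\inf_{r\ge0}\big\{r^2+e^{-\epsilon}\Delta^2n(r)\big\}.
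\]
\end{corollary}

\paragraph{Observations.} Corollary~\ref{cor:codebook} has three consequences.

1. \emph{No density is needed.} It is tight for discrete priors and for priors on manifolds, where \eqref{eq:cbm} is zero.

2. \emph{It explains the exponent.} If $\Delta=1$ and $n(r)\asymp r^{-s}$, then $\Psi\asymp e^{-2\epsilon/(s+2)}$. Using only $n(r)\ge1$ recovers the order $\Delta^2e^{-\epsilon}$ of \citet{mukherjee2023}.

3. \emph{Orders above $2$ add little.} Against arbitrary attacks, $\epsilon$-DP guarantees at most $50$ times the error that $(2,\epsilon)$-RDP does.

\section{Error Bound From Entropy}
\label{sec:entropy}

When the prior has a density, Lemma~\ref{lem:info} gives a closed form whose constant is asymptotically sharp.

\begin{theorem}
\label{thm:entropy}
(a) Let $\pi$ be a prior on $\R^d$ with entropy power $N>0$ and $\sigma^2=\E\|z-\E z\|^2/d<\infty$. If $\calA$ is $(\alpha,\epsilon)$-RDP for some $\alpha\in[1,\infty]$, then every attack satisfies
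\[
\MSE(\pi)\ge N\Big(\frac{\sigma^2}N\Big)^{2/(d+2)}e^{-2\epsilon/(d+2)} .
\]
(b) Let $\pi=\calN(0,\sigma^2I_d)$ with $d\ge3$, so that $N=\sigma^2$. For every $\epsilon$, there are an $\epsilon$-DP learner and an attack with
\[
\MSE(\pi)\le c_d\,\sigma^2e^{-2\epsilon/(d+2)},\qquad c_d=\Big(1+\frac{11}d\Big)\big(112\,d^{5/2}\big)^{2/(d+2)}=1+O\Big(\frac{\log d}d\Big).
\]
\end{theorem}

Since $\sigma^2\ge N$, part (a) is always strictly larger than \eqref{eq:cbm}. The ratio is $(\sigma^2/N)^{2/(d+2)}e^{4\epsilon/(d(d+2))}$. It is close to $1$ for nearly Gaussian priors with $\epsilon\ll d^2$, and it grows exponentially in $\epsilon$ for each fixed $d$. For $d=784$ we have $c_d<1.08$, so the Gaussian bound is within $8\%$ of optimal at every $\epsilon$ and every order $\alpha\ge1$.

\section{Error Bounds for Individual Targets}
\label{sec:individual}

Bound \eqref{eq:guo} holds at each target, whereas Theorem~\ref{thm:main} averages over targets. The next result describes the difference between the two kinds of guarantee.

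\begin{theorem}
\label{thm:individual}
Let $\calZ$ be a box with side lengths $\Delta_1,\dots,\Delta_d>0$.
\begin{enumerate}
\item[(a)] If $\calA$ is $(2,\epsilon)$-RDP and $\mu$ is differentiable, then for every $z\in\calZ$,
\[
\MSE(z)\ge\frac{(\sum_i\gamma_i\Delta_i)^2}{4d(e^\epsilon-1)}+\frac{\|\mu(z)-z\|^2}d .
\]
\item[(b)] For every $z_0\in\calZ$, there are a $(2,\epsilon)$-RDP learner and an unbiased attack with $\MSE(z_0)\le2e(\sum_i\Delta_i)^2/(d(e^\epsilon-1))$.
\item[(c)] Let $\calZ=[0,1]^d$, let $\delta\in(0,1)$, and put $\theta=\frac{2\epsilon}{d+2}+\frac2d\log\frac1\delta$. If $\calA$ is $(\alpha,\epsilon)$-RDP for some $\alpha\in[1,\infty]$, then for each attack, all $z$ outside a set of volume at most $\delta$ satisfy $\MSE(z)\ge e^{-\theta}/(2\pi e)$. For unbiased attacks, the same holds with the bound $1/(110(e^\theta-1))$.
\end{enumerate}
\end{theorem}

Part (a) is never smaller than \eqref{eq:guo}. It is the argument of \citet{nikolov2023} adapted to biased attacks. Part (b) shows that no bound valid at every target can decay more slowly than $e^{-\epsilon}$, because a learner can single out one target. Nikolov and Tang use a similar device for approximate DP. Part (c) shows that such targets are rare.

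\section{Numerical Comparison}
\label{sec:numbers}

Table~\ref{tab:compare} evaluates the formulas for a uniform target in $[0,1]^d$. We take $d=784$, the dimension of MNIST, and $d=2$, as for a location. The value $\epsilon=2.49$ is from the logistic regression experiment of \citet{guo2022}. At that value Theorem~\ref{thm:individual}(a) gives the best unbiased bound, and at the larger values Theorem~\ref{thm:main} is better by one or more orders of magnitude. Entries above $1/4$ are possible because an unbiased attack may have to output points far outside the cube.

\begin{table}[h]
\centering\small
\begin{tabular}{rrccccc}
\toprule
&&\multicolumn{3}{c}{Unbiased attacks}&\multicolumn{2}{c}{All attacks}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-7}
$d$&$\epsilon$&Eq.~\eqref{eq:guo}&Thm.~\ref{thm:individual}(a)&Thm.~\ref{thm:main}&Eq.~\eqref{eq:cbm}&Thm.~\ref{thm:main}\\
\midrule
784&2.49&$0.023$&$18$&$6.6$&$0.058$&$0.082$\\
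784&10&$1.1\cdot10^{-5}$&$8.9\cdot10^{-3}$&$1.6$&$0.057$&$0.079$\\
784&100&$9.3\cdot10^{-45}$&$7.3\cdot10^{-42}$&$0.14$&$0.045$&$0.053$\\
2&10&$1.1\cdot10^{-5}$&$2.3\cdot10^{-5}$&$2.8\cdot10^{-4}$&$2.7\cdot10^{-6}$&$2.8\cdot10^{-4}$\\
2&20&$5.2\cdot10^{-10}$&$1.0\cdot10^{-9}$&$1.9\cdot10^{-6}$&$1.2\cdot10^{-10}$&$1.9\cdot10^{-6}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds on the average MSE under $(2,\epsilon)$-RDP.}
\label{tab:compare}
\end{table}

\section{Discussion}
\label{sec:discussion}

We determined, up to universal constants, the squared reconstruction error that $(2,\epsilon)$-RDP guarantees. The results cover unbiased attacks on boxes and arbitrary attacks on separable metric spaces. In these settings, a substantially stronger guarantee must use more about the learner than its RDP parameter, as the accountants of \citet{guo2022} and \citet{bourne2026} do.

\paragraph{Limitations.} Three questions remain.

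1. Outside Theorem~\ref{thm:entropy}, the constants are not sharp. Theorems~\ref{thm:main} and~\ref{thm:tight} differ by a factor of $72\alpha$, and the constant in Theorem~\ref{thm:codebook} deteriorates as $\alpha\to1$.

2. Our learners are designed to leak as much as RDP allows. We do not claim that private SGD can be attacked equally well.

3. For unbiased attacks, we have not characterized the optimal guarantee on data spaces other than boxes.

\appendix

\section{Information Inequalities}
\label{sec:tools}

We first list the standard facts that we use \citep{cover2006,vanerven2014,mironov2017}, and then prove Lemma~\ref{lem:info}.

\begin{enumerate}
\item[(F1)] $D_\alpha$ is nondecreasing in $\alpha$, is additive over independent components, and does not increase under post-processing. Also, $D_\alpha(\calN(a,\Sigma)\|\calN(b,\Sigma))=\frac\alpha2(a-b)^\top\Sigma^{-1}(a-b)$.
\item[(F2)] If $\alpha>1$ and $D_\alpha(P\|Q)\le\epsilon$, then $Q(B)\ge e^{-\epsilon}P(B)^{\alpha/(\alpha-1)}$ for every event $B$.
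\item[(F3)] (HCRB.) If $D_2(P\|Q)\le\epsilon$, then $(\E_PX-\E_QX)^2\le(e^\epsilon-1)\var_QX$.
\item[(F4)] (Shannon's lower bound.) If $x\in\R^k$ has finite variance and entropy power $N$, then $\E\|x-\E[x\mid h]\|^2/k\ge Ne^{-2I(x;h)/k}$.
\item[(F5)] If $z_1,\dots,z_d$ are independent, then $\sum_iI(z_i;h)\le I(z;h)$.
\item[(F6)] If $\nu$ has mean $u$ and $\pi$ is uniform on $[-\frac12,\frac12]^k$, then $D_1(\nu\|\pi)\ge6\|u\|^2$.
\end{enumerate}
Fact (F6) is the usual sub-Gaussian argument, as in \citet{russo2016}. Since $\sinh(x)/x\le e^{x^2/6}$, we have $\E_\pi e^{\langle\lambda,z\rangle}\le e^{\|\lambda\|^2/24}$. The Donsker--Varadhan inequality then gives $D_1(\nu\|\pi)\ge\langle\lambda,u\rangle-\|\lambda\|^2/24$, and we take $\lambda=12u$.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
By (F1), $D_1(P_z\|P_{z'})\le\epsilon$ for all $z,z'$. Hence all $P_z$ are equivalent to $\bar P=\int P_z\,d\pi(z)$. Let $L_z(h)$ be a jointly measurable version of $dP_z/d\bar P$, and let $K(z)=D_1(P_z\|\bar P)$. By convexity $0\le K(z)\le\epsilon$, and by definition $\E K(z)=I(z;h)$.

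Define the overlap $W(z,z')=\E_{\bar P}[L_zL_{z'}]=\E_{P_z}[L_{z'}]$. Jensen's inequality gives
\[
\log W(z,z')\ge\E_{P_z}\log L_{z'}=K(z)-D_1(P_z\|P_{z'})\ge K(z)-\epsilon .
\]
Put $\varphi(z)=e^{K(z)-\epsilon}$. Since $W$ is symmetric, $W(z,z')\ge\max\{\varphi(z),\varphi(z')\}$.

The posterior given $h$ is $L_z(h)\,d\pi(z)$, and a variance is half the mean squared distance between two independent copies. By Tonelli's theorem,
\begin{equation}
\label{eq:dirichlet}
\E\big\|f(z)-\E[f(z)\mid h]\big\|^2=\int W\,d\Lambda,\qquad d\Lambda(z,z')=\tfrac12\|f(z)-f(z')\|^2\,d\pi(z)\,d\pi(z').
\end{equation}
The total mass of $\Lambda$ is $V=\E\|f(z)-\E f(z)\|^2$. For every measurable $S\subseteq\calZ$,
\[
\Lambda(S\times S)=\pi(S)\min_{a\in\R^k}\int_S\|f-a\|^2\,d\pi\le\pi(S)\,V .
\]
Taking $S=\{\varphi\le s\}$ and passing to the complement of $S\times S$, we get
\[
\Lambda\big(\max\{\varphi(z),\varphi(z')\}>s\big)\ge\pi(\varphi>s)\,V .
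\]
Integrating over $s>0$ shows that \eqref{eq:dirichlet} is at least $V\,\E\varphi(z)$. By Jensen's inequality, $\E\varphi(z)\ge e^{I(z;h)-\epsilon}$.
\end{proof}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After shifting and rescaling each coordinate, $\calZ=[-\frac12,\frac12]^d$. Let $u_i=\E[z_i\mid h]$ and $m_i=12\,\E(z_i-u_i)^2$, so that $\E u_i^2=(1-m_i)/12$. Lemma~\ref{lem:info} with $f(z)=z_i$ gives $m_i\in(0,1]$ and
\begin{equation}
\label{eq:coordinate}
I(z;h)+\log(1/m_i)\le\epsilon\qquad\text{for every }i.
\end{equation}
Define $t_i=\log\frac{1+m_i}{2m_i}$. Then $0\le t_i\le\log(1/m_i)$.

\emph{The budget.} We claim that $2I(z_i;h)\ge t_i$. If $m_i\le0.4$, then (F4) with $N=1/(2\pi e)$ gives
\[
2I(z_i;h)\ge\log\frac{6}{\pi e\,m_i}\ge\log\frac{0.7}{m_i}\ge t_i .
\]
If $m_i\ge0.4$, apply (F6) to the posterior of $z_i$ and average over $h$. This gives $2I(z_i;h)\ge12\,\E u_i^2=1-m_i$. The function $\psi(m)=1-m-\log\frac{1+m}{2m}$ is concave, because $\psi''(m)=(1+m)^{-2}-m^{-2}<0$. It satisfies $\psi(1)=0$ and $\psi(0.4)=0.6-\log1.75>0$. Hence $1-m_i\ge t_i$, which proves the claim. Now (F5) gives $\frac12\sum_it_i\le I(z;h)$, and \eqref{eq:budget} follows from \eqref{eq:coordinate}.

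\emph{The error.} Write $\hat z_i=\E\hat z_i+g_iz_i+\xi_i$, where $\xi_i$ is centered and uncorrelated with $z_i$. Then
\[
\MSE_i(\pi)\ge\E\xi_i^2+\frac{(1-g_i)^2}{12},\qquad\var(\hat z_i)=\frac{g_i^2}{12}+\E\xi_i^2 .
\]
Since $\hat z_i$ is a function of $h$, we have $g_i/12=\cov(\hat z_i,z_i)=\cov(\hat z_i,u_i)$. By Cauchy--Schwarz, $g_i^2/12\le(1-m_i)\var(\hat z_i)$. If $t_i=0$, then $m_i=1$ and so $g_i=0$. Otherwise,
\[
\E\xi_i^2\ge\frac{g_i^2}{12}\cdot\frac{m_i}{1-m_i}=\frac{g_i^2}{24(e^{t_i}-1)} .
\]
This proves the general bound.

An unbiased attack of finite MSE has $g_i=1$, so $\MSE_i(\pi)\ge1/(24(e^{t_i}-1))$. Every attack has $\MSE_i(\pi)\ge m_i/12=1/(12(2e^{t_i}-1))$. Both bounds are convex and decreasing in $t_i$. By \eqref{eq:budget}, the mean $\bar t$ of the $t_i$ satisfies $(1+d/2)\bar t\le\epsilon$, that is, $\bar t\le\tau$. Jensen's inequality finishes the proof.
\end{proof}

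\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Again let $\calZ=[-\frac12,\frac12]^d$, and let $J=\{i:e^{t_i}\ge4\}$.

For $i\notin J$, release $\hat z_i=z_i+\calN(0,\alpha/t_i)$, with independent noise. By (F1), this contributes at most $t_i/2$ to $D_\alpha$. Since $(e^{t_i}-1)/t_i\le3/\log4<3$, the variance is at most $3\alpha/(e^{t_i}-1)$.

If $J\neq\emptyset$, the coordinates in $J$ are released jointly, and independently of the others. For $i\in J$, place $k_i=\lfloor e^{t_i/2}\rfloor\ge2$ equally spaced points on $[-\frac12,\frac12]$, including both endpoints. Round $z_i$ at random to an adjacent grid point so that the mean is preserved. The rounding variance is at most $v_i=1/(4(k_i-1)^2)$. Then, with probability $p=e^{-\max_jt_j}$, replace the whole rounded vector by a uniform point of the product grid. Release the result $y$.

For every $z$, each grid point has probability between $p/\prod_{i\in J}k_i$ and $1$. So $y$ contributes at most $\max_jt_j+\frac12\sum_{i\in J}t_i$ to $D_\alpha$. By (F1) and \eqref{eq:budget}, the whole release satisfies \eqref{eq:rdp}.

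The grid is symmetric, so $\E y_i=(1-p)z_i$ and $\hat z_i=y_i/(1-p)$ is unbiased. Moreover,
\[
\var(y_i)\le(1-p)(z_i^2+v_i)+\frac p4-(1-p)^2z_i^2\le(1-p)v_i+\frac p2 .
\]
Since $pe^{t_i}\le1$, we have $e^{t_i}-1\le e^{t_i}(1-p)$. Using also $p\le\frac14$ and $e^{t_i}<(k_i+1)^2$,
\[
(e^{t_i}-1)\var(\hat z_i)\le e^{t_i}v_i+\frac{pe^{t_i}}{2(1-p)}\le\frac{(k_i+1)^2}{4(k_i-1)^2}+\frac23\le\frac94+\frac23<3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codebook}]
(a) Let $Q_z$ be the law of $\hat z$ when the target is $z$. By (F1) and (F2),
\begin{equation}
\label{eq:preserve}
Q_z(B)\ge e^{-\epsilon}Q_{z'}(B)^\beta\qquad\text{for all $z,z'$ and all Borel sets $B$}.
\end{equation}

\emph{Degenerate cases.} If $R\equiv\infty$, any codebook works. Suppose next that $R(z_n)\to0$ along some sequence. By \eqref{eq:preserve} and Markov's inequality, for all $z$ and $s>0$,
\[
Q_z\big(\dist(\cdot,z_n)>s\big)\le\big(e^\epsilon R(z_n)/s^2\big)^{1/\beta}\to0 .
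\]
So $\dist(\hat z,z_n)\to0$ in probability under every $Q_z$. Under one fixed $Q_z$, a subsequence converges almost surely, so this subsequence of $(z_n)$ has a limit $x$. Since $\calZ$ is closed, $x\in\calZ$. It follows that $\hat z=x$ almost surely under every $Q_z$, and $C=\{x\}$ gives $\Phi_C=R$. From now on, assume $0<\inf R<\infty$.

\emph{The codebook.} Start with $C=\emptyset$. As long as the set
\[
U=\{z\in\calZ:\ R(z)<\infty\text{ and }\dist(z,x)^2>17\beta R(z)\text{ for all }x\in C\}
\]
is nonempty, add to $C$ a point $x\in U$ with $R(x)\le\frac{17}{16}\inf_UR$, and update $U$. Put $r_x=\sqrt{\beta R(x)}$. If $x'$ is added after $x$, then $x'$ belonged to $U$ when $x$ was chosen, so $R(x)\le\frac{17}{16}R(x')$. Also $\dist(x,x')^2>17\beta R(x')$. Therefore
\begin{equation}
\label{eq:separate}
\dist(x,x')>4\max\{r_x,r_{x'}\}\qquad\text{for distinct }x,x'\in C.
\end{equation}
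In particular, the closed balls $B_x$ with center $x$ and radius $r_x$ are disjoint. Markov's inequality gives $Q_x(B_x)\ge1-1/\beta$. Since $\beta\ge2$, \eqref{eq:preserve} yields $Q_z(B_x)\ge e^{-\epsilon}(1-1/\beta)^\beta\ge e^{-\epsilon}/4$ for every $z$.

\emph{The confusion term.} Consider any stage with $C\ne\emptyset$, any $z\in\calZ$, and any $x\in C\setminus\{c(z)\}$. By the triangle inequality and \eqref{eq:separate}, $\dist(z,x)\ge\frac12\dist(x,c(z))>2r_x$. So every point of $B_x$ is at distance at least $\frac12\dist(z,x)$ from $z$. Summing over the disjoint balls,
\begin{equation}
\label{eq:confusion}
R(z)\ge\frac{e^{-\epsilon}}{16}\sum_{x\in C\setminus\{c(z)\}}\dist(z,x)^2 .
\end{equation}

\emph{Termination.} Apply \eqref{eq:confusion} to the first codeword $x_1$. With \eqref{eq:separate}, it gives $R(x_1)\ge e^{-\epsilon}(|C|-1)\beta R(x_1)$. Since $0<R(x_1)<\infty$, we get $|C|\le1+e^\epsilon/\beta$, so the procedure stops. At that point $U=\emptyset$, so $\dist(z,c(z))^2\le17\beta R(z)$ for all $z$. Together with \eqref{eq:confusion}, this gives $\Phi_C\le(17\beta+16)R\le25\beta R$.

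(b) Break ties in $c(z)$ by a fixed order. Output $c(z)$ with probability $1/w$ and each other codeword with probability $e^{-\epsilon}/w$, where $w=1+(|C|-1)e^{-\epsilon}\ge1$. This is $\epsilon$-DP, and the attack that returns the output has $R=\Phi_C/w\le\Phi_C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:codebook}]
The first claim follows by averaging Theorem~\ref{thm:codebook} over $\pi$, since $\epsilon$-DP implies $(\alpha,\epsilon)$-RDP. For the second, the centers of a minimal $r$-cover form a codebook with $\Phi_C\le r^2+e^{-\epsilon}\Delta^2n(r)$. This gives the upper bound.

Conversely, given $C$, let $r=\sup_z\dist(z,c(z))$. Then $n(r)\le|C|$ and $\sup\Phi_C\ge r^2$. For all $z,z'\in\calZ$,
\[
\Phi_C(z)+\Phi_C(z')\ge e^{-\epsilon}\sum_{x\in C}\big(\dist(z,x)^2+\dist(z',x)^2\big)\ge\tfrac12e^{-\epsilon}|C|\dist(z,z')^2 .
\]
So $\sup\Phi_C\ge e^{-\epsilon}|C|\Delta^2/4$. Hence $\Psi\le5\sup\Phi_C$, and Theorem~\ref{thm:codebook}(a) gives the lower bound.
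\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
(a) Let $M=\E\|z-\E[z\mid h]\|^2/d$ and $I=I(z;h)$. Every attack has $\MSE(\pi)\ge M$. Lemma~\ref{lem:info} gives $M\ge\sigma^2e^{I-\epsilon}$, and (F4) gives $M^{d/2}\ge N^{d/2}e^{-I}$. Their product is $M^{(d+2)/2}\ge\sigma^2N^{d/2}e^{-\epsilon}$, which is the claim.

(b) By scaling, let $\sigma=1$. Put $\eta=(112\,d^{5/2}e^{-\epsilon})^{2/(d+2)}$. We must achieve error $(1+11/d)\eta$. If $\eta\ge1$, the guess $\hat z=0$ does so. Otherwise we build a codebook by quantizing direction and length separately, an idea that goes back to \citet{sakrison1968}.

\emph{Directions.} Let $\omega_k$ be the volume of the unit ball in $\R^k$, and note that $\omega_d\le2\omega_{d-1}$. Fix $z\ne0$ and $s\in[0,1]$. The unit vectors $v$ with $\sin\angle(z,v)\le s$ form two caps, each of which projects onto a $(d-1)$-dimensional ball of radius $s$. Their share of the sphere is therefore at least $2\omega_{d-1}s^{d-1}/(d\omega_d)\ge s^{d-1}/d$. For $K=\lceil d\eta^{-(d-1)/2}\rceil$ independent uniform unit vectors $v_k$,
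\[
\E\min_k\sin^2\angle(z,v_k)\le\int_0^\infty e^{-Kx^{(d-1)/2}/d}\,dx=\Gamma\Big(1+\frac2{d-1}\Big)\Big(\frac dK\Big)^{2/(d-1)}\le\eta,
\]
because $\Gamma\le1$ on $[1,2]$. Multiplying by $\|z\|^2$ and averaging over $z$, we can fix $v_1,\dots,v_K$ such that $\E_\pi\min_k\dist(z,\R v_k)^2\le d\eta$.

\emph{Lengths.} Choose an integer $J\ge0$ such that $L=2^J$ satisfies $\sqrt{d/\eta}\le L<2\sqrt{d/\eta}$. Let
\[
G=\{\,j+l\,2^j/L:\ j,l\in\mathbb{Z},\ 0\le j\le J,\ 0\le l<L2^{-j}\,\}.
\]
Then $|G|\le2L$ and $\sum_{a\in G}a^2\le L\sum_{j\ge0}2^{-j}(j+1)^2=12L$. Every $s\ge0$ is within $2^s/L$ of $G$. For $s<J+1$ this follows from the spacing of $G$. For larger $s$ it follows from $J\in G$ and $s-J\le2^{s-J}$.

\emph{The codebook.} Let $C=\{\pm\sqrt d\,a\,v_k:a\in G,\ k\le K\}$. Project $z$ onto the nearest line $\R v_k$ and round the projection to $C$. By Pythagoras' theorem,
\[
\frac1d\,\E\|z-c(z)\|^2\le\eta+\frac{\E\,4^{\|z\|/\sqrt d}}{L^2}\le\eta+\frac{10\eta}d .
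\]
Here we used $s\log4\le s^2/4+(\log4)^2$, the bound $\E e^{\|z\|^2/(4d)}\le\E e^{z_1^2/4}=\sqrt2$, and $\sqrt2\,e^{(\log4)^2}<10$. Next, since $K\le2d\eta^{-(d-1)/2}$,
\[
\frac{e^{-\epsilon}}d\sum_{x\in C}\E\|z-x\|^2\le2Ke^{-\epsilon}\sum_{a\in G}(1+a^2)\le28KLe^{-\epsilon}\le112\,d^{3/2}\eta^{-d/2}e^{-\epsilon}=\frac\eta d .
\]
Thus $\E_\pi\Phi_C/d\le(1+11/d)\eta$, and Theorem~\ref{thm:codebook}(b) supplies the learner and the attack.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:individual}]
(a) We may assume that the covariance matrix $\Sigma$ of $\hat z$ under $P_z$ is finite. Consider the increment of $\mu_i$ as coordinate $i$ moves from its lower to its upper endpoint. By the mean value theorem, its absolute value is at least $\gamma_i\Delta_i$. It is continuous in the other coordinates, so it has a constant sign $\chi_i\in\{\pm1\}$ when $\gamma_i>0$. When $\gamma_i=0$, choose $\chi_i$ so that $\chi_i$ times the average increment over the edges in direction $i$ is nonnegative.

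Let $s$ be uniform on $\{\pm1\}^d$, let $z^s$ be the corresponding vertex of $\calZ$, and let $w_i=\chi_is_i$. Then $\E w=0$, $\E ww^\top=I_d$ and $\E[w_i\mu(z^s)_i]\ge\gamma_i\Delta_i/2$. For each $s$, apply (F3) to $\langle w,\hat z\rangle$ with $P=P_{z^s}$ and $Q=P_z$. Averaging over $s$,
\[
\frac12\sum_i\gamma_i\Delta_i\le\E\langle w,\mu(z^s)-\mu(z)\rangle\le\E\sqrt{(e^\epsilon-1)\,w^\top\Sigma w}\le\sqrt{(e^\epsilon-1)\operatorname{Tr}\Sigma}.
\]
The claim follows from $d\,\MSE(z)=\operatorname{Tr}\Sigma+\|\mu(z)-z\|^2$.

(b) Let $T=\sum_i\Delta_i$, $a=\min\{\epsilon,1\}$ and $G_z=\calN(z,\operatorname{diag}(\Delta_iT/a))$. By (F1), $D_2(G_z\|G_{z'})\le a$, and $G_z$ has total variance $T^2/a$. If $\epsilon\le1$, release a sample of $G_z$ and use $1/\epsilon\le(e-1)/(e^\epsilon-1)$.

If $\epsilon>1$, let $p=e^{1-\epsilon}/2$. Put $q_{z_0}=p$, and $q_z=\frac12$ for $z\ne z_0$. Release $y\sim G_z$ with probability $q_z$, and a symbol $\bot$ otherwise. Then
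\[
e^{D_2(P_z\|P_{z'})}\le\frac{(1-q_z)^2}{1-q_{z'}}+\frac{e\,q_z^2}{q_{z'}} .
\]
For $z\neq z_0$, this is at most $\frac12+\frac e{4p}=\frac{1+e^\epsilon}2$. For $z=z_0\ne z'$, it equals $2(1-p)^2+2ep^2$, which is at most $2$ for $p\in[0,\frac12]$ by convexity. So \eqref{eq:rdp} holds with $\alpha=2$. The attack outputs $z_0$ on $\bot$, and $z_0+2(y-z_0)$ otherwise. Its mean is $z_0+2q_z(z-z_0)=z$, and $d\,\MSE(z_0)=4pT^2=2e\cdot e^{-\epsilon}T^2$.

(c) Center the cube at the origin. Let $b$ be the claimed bound, and suppose that $S=\{z:\MSE(z)<b\}$ has volume $|S|>\delta$. Draw $z$ uniformly from $S$. The average error $U$ under this prior satisfies $U<b$. Let $\sigma^2=\E\|z-\E z\|^2/d$, $u=\E[z\mid h]$ and $M=\E\|z-u\|^2/d$. The prior has entropy power $|S|^{2/d}/(2\pi e)$, so Theorem~\ref{thm:entropy}(a) gives
\[
U\ge M\ge e^{-\theta}/(2\pi e).
\]
For arbitrary attacks, this contradicts $U<b$.

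Now let the attack be unbiased. Then $\E\|\hat z-\E z\|^2=d(\sigma^2+U)$ and $\E\|u-\E z\|^2=d(\sigma^2-M)$. Also,
\[
\E\langle\hat z-\E z,u-\E z\rangle=\E\langle\hat z-\E z,z-\E z\rangle=d\sigma^2 .
\]
Cauchy--Schwarz gives $\sigma^4\le(\sigma^2+U)(\sigma^2-M)$, and hence $U(\sigma^2-M)\ge\sigma^2M\ge M^2$.

The expected divergence of the posterior from the uniform law on the whole cube is $I(z;h)+\log(1/|S|)$. By (F6), $I(z;h)\le\epsilon$ and $d+2\le3d$,
\[
\sigma^2-M\le\frac{\E\|u\|^2}d\le\frac{\epsilon+\log(1/\delta)}{6d}\le\frac\theta4 .
\]
So $U\ge\max\{M,4M^2/\theta\}$. Since $e^\theta-1\ge\theta$,
\[
(e^\theta-1)\,U\ge\max\Big\{\frac{1-e^{-\theta}}{2\pi e},\ \frac{4e^{-2\theta}}{(2\pi e)^2}\Big\}.
\]
The first term exceeds $0.0091$ for $\theta\ge0.17$, and the second exceeds $0.0097$ for $\theta\le0.17$. Both numbers are larger than $1/110$, which contradicts $U<b$.
\end{proof}

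\end{document}
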